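# Where a patroller spends her time on a long border

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic game of Darlington, Glazebrook, Leslie, Shone and Szechtman, a patroller pays to move along a border while smugglers choose how much contraband to send across it. We ask which parts of the border an equilibrium patrol covers in the long run. We consider a line of $n$ identical locations with convex movement costs and discount factor $\gamma\in(0,1)$. We exclude the trivial case in which the patroller loses nothing by keeping to two adjacent locations.

Three behaviours occur. If the one-step problem on an infinite line has several solutions, her distance from the midpoint has exponential tails, uniformly in $n$ and $\gamma$. If it has one solution and the smugglers' penalty is concave, her time is asymptotically uniform over the border. If it has one solution and the penalty has a continuous positive second derivative, the limiting density is the squared ground state of a logarithmic Schrödinger equation. It runs from $2\sin^2\pi x$ to the uniform density as the limit of $(1-\gamma)n^2$ runs from zero to infinity.

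For regular parameters and a sufficiently patient patroller, the ground state law extends to areas of any dimension. The first example of the original paper lies exactly on the boundary between the first two behaviours.

## 1 Introduction

An agency that adopts a randomised patrol plan for a coastline or a land frontier will want to know which stretches the plan ends up covering. The solution of a game does not show this directly. It gives a distribution for the next move from each position, and on a long border even very small biases in these distributions accumulate.

We study this question in the model of Darlington et al. (2022). At each time step a patroller defends one location and pays for the distance she has moved. The smugglers send a quantity of their choice through every location, and pay a penalty $C(a)$ if a quantity $a$ is intercepted. Darlington et al. show how to compute equilibria. They solve linear borders of up to fifteen identical locations with $C(a)=4a$ and $C(a)=4a^2$, and observe that the two patrols look different. We determine how such patrols are distributed when the border is long.

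Their model descends from the travelling inspector game of Filar and Schultz (1986). Patrols on a line have also been studied against a single attack, by Papadaki et al. (2016), and against an attacker who sees the patroller pass, by Alpern and Katsikas (2019). In those games the attacker selects the weakest location, so the whole line has to be covered. Here losses add up over the locations, and nothing forces the patroller to cover them all. We know of no earlier result on her long-run distribution.

The closest mathematical work comes from two other areas. The first concerns walks that are rewarded for the entropy of their steps. There an exponential substitution makes the undiscounted problem exactly linear (Todorov, 2009), and the maximal entropy walk occupies a graph according to its squared principal eigenvector (Burda et al., 2009). The second is the control of diffusions. Holland (1977) relates quadratic control costs to principal eigenvalues, and Lasry and Lions (1989) treat discounted and ergodic control of a diffusion confined to a domain. Our limiting equation is the quadratic case of theirs after an exponential substitution. Our other two regimes resemble the bang-bang and singular controls of Beneš et al. (1980). These results do not apply directly to the border game, which is discrete, is not linearised by that substitution, and lets the patroller choose the whole law of her step.

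Our main contribution is the following classification for a line of identical locations with convex movement costs. An *optimal step law* is a best one-step strategy on an infinite line, and *regret* is the reward lost relative to it. Apart from the trivial case excluded by Assumption A below, the table covers every concave cost function and every cost function with continuous $C''>0$. The constants $\sigma$, $v$ and $\chi$ are computed from the one-step problem.

| Optimal step laws | Cost function | Long-run position | Regret per step if $(1-\gamma)n^2\to0$ |
|---|---|---|---|
| Several | Any | Within $O(1)$ of the midpoint | Exponentially small in $n$ |
| One | Concave | Uniform | $\sim\sigma^2v/n$ |
| One | $C''>0$ | Between $2\sin^2\pi x$ and uniform, according to $(1-\gamma)n^2$ | $\sim\pi^2\sigma^4/(2\chi n^2)$ |

The first row is not exceptional. Reflection symmetry creates ties between left and right, and they persist on open sets of parameters.

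Section 2 recalls the model, and Section 3 derives properties shared by all equilibrium patrols. Section 4 gives the classification, and Section 5 extends its third row to areas. Section 6 revisits the examples of Darlington et al., and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Model Description

The locations are $[n]=\{1,\dots,n\}$, and the state is the patroller's current location $s$. She picks a location $b$, which becomes the next state. Simultaneously the smugglers pick $\boldsymbol a\in[0,1]^n$ and receive $\sum_{i\ne b}ra_i-C(a_b)$. The patroller receives the negative of this amount, less a movement cost $m(b-s)$. Rewards are discounted by $\gamma\in(0,1)$.

We assume throughout that $r>0$, that $C$ is continuous and increasing with $C(0)=0$, and that $m$ is even and convex with $m(0)=0<m(1)$.

Against a best response, the gain from defending a location with probability $u$ is
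$$f(u)=\min_{a\in[0,1]}\{r(1-a)+u(ra+C(a))\}.$$
This function is concave and nondecreasing, with $f(0)=0$ and slope $\alpha=r+C(1)$ at zero.

A *step law* is a finitely supported probability vector $p=(p_j)_{j\in\mathbb Z}$. We write $\bar p=\sum_jjp_j$ for its mean, $p_{<0}$ for its mass on negative steps, and $e_j$ for the point mass at $j$. By Propositions 2 and 3 of Darlington et al. (2022), the game has the same stationary equilibria as a zero-sum game, and the patroller's value is the unique solution of
$$V(s)=-nr+\max_p\sum_j\big[f(p_j)+p_j(\gamma V(s+j)-m(j))\big].\tag{1}$$
The maximum is over step laws that keep her in $[n]$. Iterating the right-hand side converges to $V$ (Shapley, 1953).

**Definition 1.** An *equilibrium patrol* is a family $(p^s)_{s\in[n]}$ of step laws attaining the maximum in (1). An *occupation law* $\mu$ is any stationary distribution of the resulting Markov chain.

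Equilibrium patrols are the patroller's stationary Nash equilibrium strategies when every initial state has positive probability. From any starting point, her long-run visit frequencies almost surely form an occupation law.

On an infinite line, the best one-step gain and the regret of a step law are
$$g=\max_p\sum_j[f(p_j)-p_jm(j)],\qquad R(p)=g-\sum_j[f(p_j)-p_jm(j)].$$
The maximum exists, because mass on a step with $m(j)>\alpha$ is better placed at zero. We call $p$ *optimal* if $R(p)=0$. The *long-run regret* of a patrol is
$$\mathcal R=\sum_s\mu(s)R(p^s),$$
so that her average reward per step is $g-nr-\mathcal R$.

**Assumption A.** No optimal step law is supported on the nonnegative integers.

Exchanging two masses shows that an optimal step law has $p_i\ge p_j$ whenever $|i|<|j|$. So if Assumption A fails, some optimal law is supported on $\{0,1\}$. Any two adjacent locations can then be patrolled for ever with no regret, and the game does not determine which pair is used. We make Assumption A in Sections 3 and 4.

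The letters $c$ and $M$ denote positive constants that may change from line to line. On the linear border they depend only on $r$, $C$ and $m$, and never on $n$, $\gamma$ or the choice of equilibrium. The midpoint is $s_*=(n+1)/2$. Non-integer locations such as $xn$ are rounded down.

## 3 Properties of Equilibrium Patrols

Put $\delta=(1-\gamma)/\gamma$ and
$$H(s)=\gamma\Big(\frac{g-nr}{1-\gamma}-V(s)\Big),\qquad \ell(s)=\delta H(s).$$
Then (1) becomes
$$\ell(s)=\min_p\Big\{R(p)+\sum_jp_j[H(s+j)-H(s)]\Big\}.\tag{2}$$
The number $\ell(s)$ is $1-\gamma$ times the least expected discounted regret from $s$. Averaging (2) under an occupation law gives
$$\mathcal R=\sum_s\mu(s)\ell(s).\tag{3}$$

### 3.1 Shape of the value function

**Proposition 1.** The function $H$ is nonnegative, convex and symmetric about $s_*$.

The proof, in the Appendix, adapts an exchange argument familiar from discrete convex analysis (Murota, 2003). We write
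$$z(s)=H(s)-H(s+1),\qquad \kappa(s)=z(s-1)-z(s).$$
Thus $z$ is nonincreasing, $z(n-s)=-z(s)$ and $\kappa\ge0$. Also $\ell$ is nonincreasing up to the midpoint.

**Lemma 1.** We have $|z|\le M$ and $\ell\le M$. There is an integer $K$, depending only on $r,C,m$, such that every optimal step law and every minimiser in (2) is supported on $[-K,K]$. The function $H$ is positive, and all its minimisers are at distance less than $K$ from $s_*$.

*Proof.* The first two bounds follow by using $e_1$, $e_{-1}$ and $e_0$ in (2).

Fix $s$ and put
$$w_j=H(s)-H(s+j)-m(j).$$
This is concave in $j$, with $w_0=0$. The minimisers in (2) maximise $\sum_j[f(p_j)+p_jw_j]$, and the maximum is $g-\ell(s)\le g$.

An optimal step law has positive expected movement cost, so $g<\alpha$. We can therefore fix $N$ with $Nf(1/N)=g+\eta$ and $\eta>0$. If $s+N\le n$, the uniform law on $\{1,\dots,N\}$ shows that $w_i\le-\eta$ for some $1\le i\le N$. Concavity gives $w_j\le-\eta j/N$ for $j\ge N$. Mass on a step with $w_j<-\alpha$ is strictly better placed at zero. This bounds the steps to the right. The same argument bounds the steps to the left and, with $H=0$, the optimal step laws.

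Suppose that $\min H=0$. At the leftmost minimiser, (2) gives a law with no regret and no negative steps, contrary to Assumption A. Hence $H>0$. If $H$ were minimal at $2K+1$ consecutive locations, an optimal step law at the middle one would give $\ell=0$ there. The minimisers thus form a symmetric interval of at most $2K$ locations. ∎

### 3.2 Drift towards the midpoint

**Lemma 2.** If $s\le s_*-2K$, then $\bar p^s\ge0$ and $1-p^s_0\ge c$. If there is more than one optimal step law, then also $\bar p^s\ge c$. The mirror statements hold for $s\ge s_*+2K$.

*Proof.* Let $P(x)$ be the interval of maximisers of $f(u)-xu$ on $[0,1]$. If $x<x'$, every point of $P(x)$ is at least every point of $P(x')$. By Lagrangian duality there is a multiplier $\lambda$ such that $p=p^s$ satisfies $p_j\in P(\lambda-w_j)$ for all feasible $|j|\le K$.

Likewise, there is a multiplier $\lambda^*$ such that the optimal step laws are exactly the probability vectors on $[-K,K]$ whose $j$th entry lies in
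$$[p_j^-,p_j^+]:=P(\lambda^*+m(j))$$
for every $j$.

By Lemma 1, $H$ is strictly decreasing on $[1,s+K]$. Hence $w_j>-m(j)>w_{-j}$ for $1\le j\le K$, except that $p_{-j}=0$ when the step $-j$ is infeasible. For these $j$ it follows that $p_j\ge p_{-j}$, and that
$$\lambda\le\lambda^*\ \Rightarrow\ p_j\ge p_j^+,\qquad\qquad \lambda\ge\lambda^*\ \Rightarrow\ p_{-j}\le p_j^-.$$
Each implication also holds for $j=0$ if its hypothesis is strict. So either $1-p_0\ge\sum_{j\ge1}p_j^+$ or $1-p_0\ge1-p_0^-$. Both bounds are positive by Assumption A.

Next, $\bar p\ge D\ge0$, where
$$D=\sum_{j\ge1}(p_j-p_{-j})=p_0+2\sum_{j\ge1}p_j-1=1-p_0-2\sum_{j\ge1}p_{-j}.$$
According as $\lambda<\lambda^*$, $\lambda=\lambda^*$ or $\lambda>\lambda^*$, the number $D$ is at least
$$\sum_{|j|\le K}p_j^+-1,\qquad \sum_{j=1}^K(p_j^+-p_j^-),\qquad\text{or}\qquad 1-\sum_{|j|\le K}p_j^-.$$
These three numbers are nonnegative. If any of them is zero, the optimal step law is unique. ∎

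The next lemma shows that the patroller cannot linger near an end.

**Lemma 3.** Every occupation law gives mass at most $My/n$ to the first $y$ locations, and likewise to the last $y$.

*Proof.* Put $Y=y+K$. We may assume $Y\le n/8$. Choose $\phi$ with $\phi'(x)=x$ on $[0,Y]$, with $\phi'$ decreasing linearly to zero at $n/4$, and with $\phi'=0$ after that. Then $\phi''\ge-8Y/n$. By Lemma 2, $\phi'(s)\bar p^s\ge0$ for every $s$.

Taylor's theorem shows that the expected change of $\phi$ in one step is at least $(1-p^s_0)/2\ge c$ when $s\le y$. It is at least $-4K^2Y/n$ otherwise. Its average under $\mu$ is zero, which gives the bound. ∎

### 3.3 A unique optimal step law

Suppose in this subsection that there is just one optimal step law $p^*$. It is symmetric, and $p_0^*\ge p_1^*>0$. Let $\sigma^2=\sum_jj^2p_j^*$.

Convexity gives $H(s+j)-H(s)\ge-jz(s)+\kappa(s)\mathbf 1_{j<0}$. So every minimiser $p$ in (2) satisfies
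$$\ell(s)\ge R(p)-z(s)\bar p+p_{<0}\,\kappa(s)\qquad(1\le s<n),\tag{4}$$
where the last term is absent for $s=1$.

In the other direction, for $K<s<n-K$ we can use $p^*$ in (2):
$$\ell(s)\le \mathcal AH(s):=\sum_jp_j^*[H(s+j)-H(s)]=\sum_{|i|<K}\omega_i\kappa(s+i).$$
The weights $\omega_i=\sum_{j>|i|}(j-|i|)p_j^*$ sum to $\sigma^2/2$. Therefore, for $K<s_1\le s_2<n-K$,
$$\sum_{s=s_1}^{s_2}\mathcal AH(s)=\sum_i\omega_i[z(s_1+i-1)-z(s_2+i)]\le\frac{\sigma^2}2[z(s_1-K)-z(s_2+K)].\tag{5}$$

Write $\hat\mu$ for the law of $s/n$ under $\mu$.

**Lemma 4.** Consider equilibrium patrols with $n\to\infty$. Suppose that $p^s\to p^*$ and $n\bar p^s\to\beta(x)$ whenever $s/n\to x\in(0,1)$, where $\beta$ is continuous. Then $\hat\mu$ converges weakly to the law with density proportional to
$$\exp\Big(\frac2{\sigma^2}\int_{1/2}^x\beta\Big).$$

*Proof.* Let $\rho$ be a weak limit point. By Lemma 3 it has no mass at $0$ or $1$. Take $\phi$ with $\phi'=\xi\in C_c^\infty(0,1)$. The expected change of $n^2\phi(s/n)$ has mean zero under $\mu$. Since steps are bounded, Taylor's theorem gives
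$$\int\Big(\frac{\sigma^2}2\xi'+\beta\xi\Big)\,d\rho=0.$$
Thus $\rho'=2\beta\rho/\sigma^2$ in the sense of distributions on $(0,1)$, and this determines $\rho$. ∎

## 4 Behaviour on a Long Border

### 4.1 Several optimal step laws

When the one-step problem has a tie, the patroller can drift at no cost. Any concern for the future, however slight, then makes her drift away from the nearer end.

**Theorem 1.** Suppose that Assumption A holds and that there is more than one optimal step law. For every $n$, every $\gamma\in(0,1)$, every equilibrium patrol and every occupation law,
$$\mu\{s:|s-s_*|\ge y\}\le Me^{-cy}\quad(y\ge0),\qquad\qquad \mathcal R\le Me^{-cn}.$$

*Proof.* We use the standard exponential drift argument (Hajek, 1982). Let $F(s)=e^{\eta|s-s_*|}$ for a small fixed $\eta>0$. When $|s-s_*|\ge2K$, the distance to $s_*$ changes by at most $K$, and by Lemma 2 its mean change is at most $-c$. As $e^x\le1+x+x^2$ for $|x|\le1$, we obtain at every state
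$$\sum_jp^s_jF(s+j)\le(1-c)F(s)+M.\tag{6}$$
Hence $\sum_s\mu(s)F(s)\le M$, which proves the tail bound.

For the regret we may assume $n\ge8K$. In the notation of Lemma 2, the law $p^-+\vartheta(p^+-p^-)$ is optimal for some $\vartheta\in(0,1)$, and $p_j^-<p_j^+$ for some $j\ge1$. Moving a little mass from $-j$ to $j$ gives an optimal law with positive mean.

Consider the patrol that uses this law or its mirror image, whichever points to the midpoint, except that it steps one place inwards at the first and last $K$ locations. It also satisfies (6) if $\eta$ is small. Started from $s$, it therefore has $\mathbb EF(s_t)\le F(s)+M$ at all times $t$. It incurs regret only near the ends, where $F\ge ce^{\eta n/2}$. Thus $\ell(s)\le MF(s)e^{-\eta n/2}$, and (3) completes the proof. ∎

### 4.2 Concave cost functions

If $C$ is concave, the minimum defining $f$ is attained at $a=0$ or $a=1$, so $f(u)=\min\{\alpha u,r\}$. Drift then has a price per unit,
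$$v=\inf\{R(p)/\bar p:\ \bar p>0\}.$$

**Theorem 2.** Suppose that Assumption A holds, $C$ is concave and the optimal step law $p^*$ is unique. Then $v>0$. Let $n\to\infty$, with arbitrary discount factors $\gamma_n\in(0,1)$, equilibrium patrols and occupation laws.

1. For each $x\in(0,\frac12)$ and all large $n$, we have $p^s=p^*$ for $xn\le s\le(1-x)n$.
2. The law $\hat\mu$ converges weakly to the uniform law on $[0,1]$.
3. We have $\sigma^2v-o(1)\le n\mathcal R\le M$. If $(1-\gamma_n)n^2\to0$, then $n\mathcal R\to\sigma^2v$.

So however patient the patroller is, she plays myopically on all but a vanishing fraction of the border.

### 4.3 Strictly convex cost functions

We call $C$ *smoothly convex* if it has a continuous positive second derivative on $[0,1]$. In this case the price of a small drift is quadratic. Let $\Delta$ be the set of step laws on $[-K,K]$.

**Lemma 5.** Suppose that $C$ is smoothly convex and the optimal step law $p^*$ is unique.

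1. For $p\in\Delta$, we have $R(p)\ge c|p-p^*|^2$.
2. For $0\le u\le p^*_0$, we have $R(p^*+u(e_1-e_0))\le Mu^2$.
3. There is a constant $\chi\in(0,\infty)$ with the following property. Let $p^{(n)}$ minimise $R(p)+\sum_j(p_j-p_j^*)h^{(n)}_j$ over $\Delta$, where $nh_j^{(n)}\to-jZ$ for all $j$ and some real $Z$. Then $p^{(n)}\to p^*$ and $n\bar p^{(n)}\to\chi Z$, and $n^2$ times the minimum tends to $-\chi Z^2/2$.

If $\lambda^*+m(j)\notin\{0,\alpha\}$ for all $j$, then
$$\chi=\sum_{j:\,p_j^*>0}\frac{j^2}{|f''(p_j^*)|}.\tag{7}$$

For $0\le\tau<\infty$, let $\psi_\tau$ minimise
$$\mathcal E_\tau(\phi)=\int_0^1\big(\phi'^2+\tau\phi^2\log\phi\big)\,dx$$
among nonnegative $\phi\in H_0^1(0,1)$ with $\int\phi^2=1$. The proof of the next theorem shows that this minimiser exists and is unique. For some constant $E$ it solves the logarithmic Schrödinger equation
$$-\psi''+\tau\psi\log\psi=E\psi,\qquad\psi(0)=\psi(1)=0.\tag{8}$$
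In particular, $\psi_0(x)=\sqrt2\sin\pi x$. We put $\psi_\infty=1$.

**Theorem 3.** Suppose that Assumption A holds, $C$ is smoothly convex and the optimal step law is unique. Let $n\to\infty$ with
$$2(1-\gamma_n)n^2/\sigma^2\to\tau\in[0,\infty].$$
For all choices of equilibrium patrols and occupation laws, $\hat\mu$ converges weakly to the law with density $\psi_\tau^2$. If $\tau<\infty$, then
$$n^2\mathcal R\to\frac{\sigma^4}{2\chi}\int_0^1(\psi_\tau')^2\,dx.$$
For $\tau=0$ the density is $2\sin^2\pi x$, and $\mathcal R\sim\pi^2\sigma^4/(2\chi n^2)$.

In terms of the density $\phi^2$, the functional $\mathcal E_\tau$ is a quarter of the Fisher information minus $\tau/2$ times the entropy. Impatience therefore acts like a temperature and spreads the patrol out. The reward, penalty and movement cost affect the limiting density only through $\sigma^2$.

## 5 Patrolling an Area

Let $\Omega\subset\mathbb R^d$ be a bounded, connected open set with Lipschitz boundary. The locations are now $S_n=n\Omega\cap\mathbb Z^d$, and a step $j$ costs $m(|j|)$, where $|j|$ is the Euclidean norm. Step laws live on $\mathbb Z^d$. The definitions of Section 2 and equations (2) and (3) carry over, with $|S_n|r$ in place of $nr$.

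We call the parameters *regular* if $C$ is smoothly convex and there is $\lambda^*>0$ with the following properties.

- We have $\lambda^*+m(1)<\alpha$, and $\lambda^*+m(|j|)\ne\alpha$ for all $j\in\mathbb Z^d$.
- On the finite set $J=\{j:\lambda^*+m(|j|)<\alpha\}$, the solutions of $f'(p_j^*)=\lambda^*+m(|j|)$ sum to one.

Then $p^*$ is the unique optimal step law. Put $\chi_j=1/|f''(p_j^*)|$. By the symmetry of the lattice there are scalars $\sigma^2$ and $\chi$ with
$$\sum_{j\in J}p_j^*jj^{\mathsf T}=\sigma^2I,\qquad \sum_{j\in J}\chi_jjj^{\mathsf T}=\chi I.$$

**Theorem 4.** Suppose that the parameters are regular and that $(1-\gamma_n)\,n^2\,m(n\operatorname{diam}\Omega)\to0$. Let $\Lambda$ be the first Dirichlet eigenvalue of $-\nabla^2$ on $\Omega$, and let $\psi$ be its eigenfunction with $\int\psi^2=1$. For all choices of equilibrium patrols and occupation laws, $\hat\mu$ converges weakly to $\psi^2\,dx$, and
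$$n^2\mathcal R\to\frac{\sigma^4\Lambda}{2\chi}.$$

## 6 Examples

In both examples $r=1$ and, unless stated otherwise, $m(j)=j^2$, as in Darlington et al. (2022).

### 6.1 Example 1: Linear cost function

Let $C(a)=ka$, so that $\alpha=1+k$. Each step $j$ can take mass $1/\alpha$ at marginal gain $\alpha-j^2$. Any further mass can be left at zero at no gain or loss. Filling the best steps first shows that Assumption A holds exactly when $k>1$. In that range there are several optimal step laws exactly when
$$k\in(1,2)\cup[3,4)\cup\{8,15,24,\dots\},$$
where the last set consists of the values at which $1+k$ is a square. Theorem 1 applies to these $k$, and Theorem 2 applies to all other $k>1$.

The first example of Darlington et al. has $k=4$, so its patroller covers a long border uniformly. For every $k\in[3,4)$, however close to $4$, her distance from the midpoint is instead bounded in probability as the border grows. Both statements hold at their discount factor $\gamma=0.9$.

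At $k=4$, the law $p^*$ is uniform on $\{-2,\dots,2\}$, so $\sigma^2=2$. It still maximises $\sum_j[f(p_j)+p_j(j/2-j^2)]$, with multiplier zero, so $R(p)\ge\bar p/2$. Moving mass from $-2$ to $0$ gives equality. Hence $v=1/2$, and $\mathcal R\sim1/n$ when $(1-\gamma_n)n^2\to0$.

For comparison, the myopic patrol has a symmetric transition matrix. It incurs regret $1$ at each end and $1/5$ next to each end, so its long-run regret is $12/(5n)$. For $n=6$ this gives a reward of $-3.4$ per step, which matches the discounted value $-34.000$ in their Table 5.

If the movement cost is $m(j)=|j|$, the same filling argument gives a tie for every $k>1$ other than the even integers. Concentration at the midpoint is then the typical outcome.

### 6.2 Example 2: Quadratic cost function

Let $C(a)=4a^2$. Then $\alpha=5$, and $f'(u)=(u^{-2}-1)/16$ for $u\ge1/9$. The optimal step law is
$$p_j^*=(1+16\lambda^*+16j^2)^{-1/2}\qquad(|j|\le2),$$
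where normalisation gives $\lambda^*\approx0.433$. It is unique because $0<\lambda^*$ and $\lambda^*+4<5<\lambda^*+9$. We find $\sigma^2\approx1.352$ and, by (7), $\chi=8\sum_jj^2(p_j^*)^3\approx0.242$.

For any fixed discount factor, Theorem 3 gives the uniform law. If $(1-\gamma_n)n^2\to0$, the density is $2\sin^2\pi x$ and $n^2\mathcal R$ tends to approximately $37.3$. The first tenth of the border then receives about $0.65\%$ of the patroller's time. With $C(a)=4a$ it receives $10\%$, although the two penalties agree at $a=0$ and $a=1$.

## 7 Conclusion

On a line of identical locations, the long-run position of the patroller is governed by what a small drift costs her in the one-step problem. If drift is free, she stays near the midpoint. If its price is linear, she covers the border evenly. If its price is quadratic, she follows a ground state whose shape depends on her patience. An arbitrarily small change in the penalty can thus leave almost all of a long border practically unvisited. We leave open the case of unequal rewards, and the counterparts of Theorems 1 and 2 for areas.

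## Appendix

### A.1 Proof of Proposition 1

At a minimiser of $H$, the right-hand side of (2) is nonnegative, so $H\ge0$. Symmetry follows from the uniqueness of $V$. For convexity, it suffices to show that the right-hand side of (1) is concave in $s$ whenever $V$ is concave.

Fix $1<s<n$. Let $X^-$ and $X^+$ be the random destinations under maximising laws from $s-1$ and $s+1$. Realise both as nondecreasing functions of one uniform random variable. From $s$, consider the destinations
$$Y=\min(X^-+1,X^+),\qquad Y'=\max(X^-+1,X^+)-1.$$
Both lie in $[n]$. We compare the total payoff of this pair with that of the original pair.

The distribution functions of $Y$ and $Y'+1$ are the pointwise maximum and minimum of those of $X^-+1$ and $X^+$. At each integer, the two new point masses therefore lie between the two old ones and have the same sum. Since $f$ is concave, the total of the $f$ terms does not decrease. Translating a law does not change this total.

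If $X^+>X^-$, then $(Y,Y')=(X^-+1,X^+-1)$. The two steps are unchanged, and $V(Y)+V(Y')\ge V(X^-)+V(X^+)$ by concavity.

If $X^+\le X^-$, then $(Y,Y')=(X^+,X^-)$. The destinations are unchanged, and convexity gives
$$m(X^+-s)+m(X^--s)\le m(X^+-s-1)+m(X^--s+1).$$

Taking expectations, twice the maximum at $s$ is at least the sum of the maxima at $s-1$ and $s+1$. ∎

### A.2 Proof of Theorem 2

For $|\varepsilon|\le m(1)/2$, the minimisation of $R(p)-\varepsilon\bar p$ can be restricted to a fixed finite set of steps, because $m(j)\ge m(1)|j|$. There $R$ is convex and piecewise linear with the unique zero $p^*$, so $R(p)\ge c|p-p^*|$. The minimum is therefore zero for small $\varepsilon$, and $v>0$. By symmetry,
$$R(p)\ge v|\bar p|\quad\text{for every step law }p.\tag{9}$$
Lemma 1 and (5) give
$$\sum_s\ell(s)\le M,\qquad\text{and hence}\qquad \ell(s)\le M/s\quad(s\le s_*).\tag{10}$$

*Step 1: $\limsup z(xn)\le v$ for every $x\in(0,\frac12)$.* Fix a step law $p$ with $\bar p>0$. Since $z$ is monotone and bounded, there is $s\in[xn/2,xn]$ such that $z$ varies by $o(1)$ within the range of $p$ from $s$. Then (2) gives $0\le R(p)-z(s)\bar p+o(1)$. As $z(xn)\le z(s)$, the claim follows on taking the infimum over $p$.

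*Step 2: this inequality is strict.* Suppose that $z(xn)\to v$ along a subsequence. By Step 1 and monotonicity, also $z(xn/4)\to v$. Applying (5) on $[xn/2,3xn/4]$ shows that the sum of $\ell$ over that interval tends to zero. Put $s_0=\lceil n/2\rceil$. Monotonicity gives $\ell(s)=o(1/n)$ uniformly for $3xn/4\le s\le s_0$.

The function $H$ is minimal at $s_0$, so every term of (2) is nonnegative there. Thus $p=p^{s_0}$ has $R(p)\le\ell(s_0)$ and $p_{<0}\,z(s_0-1)\le\ell(s_0)$. The first bound gives $p\to p^*$. The second then gives $z(s_0-1)\le M\ell(s_0)$.

Now let $xn\le s<s_0$ and suppose that $z(s)\le v/2$. By (4) and (9),
$$\tfrac12R(p^s)+p^s_{<0}\,\kappa(s)\le\ell(s).$$
Again $p^s$ is close to $p^*$, and so $\kappa(s)\le M\ell(s)$. Descending induction gives
$$z(s-1)\le M\sum_{i=s}^{s_0}\ell(i)=o(1),$$
which maintains the hypothesis $z\le v/2$ for large $n$. Hence $z(xn)\to0$, a contradiction.

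*Step 3: parts 1 and 2.* By Step 2 and symmetry, there is $\varepsilon>0$ such that $|z(s)|\le(1-\varepsilon)v$ for $xn\le s\le(1-x)n$ and large $n$. At these states, (4), (9) and (10) show that every minimiser in (2) has $\varepsilon R(p)\le\ell(s)=O(1/n)$.

The minimisers form a polytope. Its vertices belong to a fixed finite set, namely the projections of the vertices of the epigraph of $R$ over the laws on $[-K,K]$. On that set, $R$ is bounded away from zero except at $p^*$. So $p^*$ is the only minimiser for large $n$. Lemma 4 with $\beta=0$ gives part 2.

*Step 4: part 3.* Summation by parts in (3), using Lemma 3 and the monotonicity of $\ell$ on each half of the border, gives $\mathcal R\le(M/n)\sum_s\ell(s)\le M/n$.

Stationarity applied to $(s-s_*)^2$, together with (9), gives
$$\sum_s\mu(s)\sum_jj^2p^s_j=2\sum_s\mu(s)(s_*-s)\bar p^s\le n\mathcal R/v.$$
The left-hand side tends to $\sigma^2$ by parts 1 and 2. This proves the lower bound.

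Finally, suppose that $(1-\gamma_n)n^2\to0$. The oscillation of $\ell$ is at most $M\delta n=o(1/n)$, so $\ell=\mathcal R+o(1/n)$ everywhere. By (5) on $[xn,(1-x)n]$ and Step 1,
$$(1-2x)\,n\mathcal R\le\sigma^2v+o(1).$$
Letting $x\downarrow0$ completes the proof. ∎

### A.3 Proof of Lemma 5

Put $u_1=r/(r+C'(1))$ and $u_0=r/(r+C'(0))$. The minimiser defining $f(u)$ is $a=1$ for $u\le u_1$ and $a=0$ for $u\ge u_0$. In between it solves $u=r/(r+C'(a))$. Hence $f'(u)=ra+C(a)$ is Lipschitz, and $f$ is affine on each side of $[u_1,u_0]$. On that interval,
$$f''(u)=-\frac{(r+C'(a))^3}{rC''(a)}<0.$$

We can write $R(p)=\sum_jD_j(p_j-p_j^*)$, where
$$D_j(u)=f(p_j^*)-f(p_j^*+u)+(\lambda^*+m(j))u\ge0.\tag{11}$$
Call $j$ *slack* if $\lambda^*+m(j)>f'(p_j^*)$. For such $j$ we have $p_j^*=0$ and $D_j(u)\ge cu$.

Every other $j$, including $0$ and $1$, has $\lambda^*+m(j)=f'(p_j^*)$, since $p_j^*<1$. This proves part 2. For these $j$,
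$$D_j(u)=\tfrac12q_j(u)+o(u^2),\qquad q_j(u)=|f''(p_j^*)|u^2,$$
where $f''$ is the one-sided derivative in the direction of $u$.

Let $\mathcal D$ be the cone of vectors $\xi$ that sum to zero, vanish at slack $j$, and have $\xi_j\ge0$ wherever $p_j^*=0$. On $\mathcal D$, put $q(\xi)=\sum_jq_j(\xi_j)$ and $\bar\xi=\sum_jj\xi_j$. If $q(\xi)=0$, then $f$ is locally affine in each of the directions concerned. So $R(p^*+\varepsilon\xi)=0$ for small $\varepsilon>0$, and uniqueness forces $\xi=0$.

If part 1 failed, there would be a sequence with $R(p)=o(|p-p^*|^2)$, and it would converge to $p^*$. A limit point of $(p-p^*)/|p-p^*|$ would be a unit vector in $\mathcal D$ with $q=0$. This is impossible.

Define $\chi$ by
$$1/\chi=\min\{q(\xi):\xi\in\mathcal D,\ \bar\xi=1\}.$$
The set contains $e_1-e_0$, and $q(\xi)\ge c|\xi|^2$ on $\mathcal D$, so $0<\chi<\infty$. By scaling and reflection, the minimum of $q$ subject to $\bar\xi=y$ is $y^2/\chi$ for every real $y$.

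In part 3 the minimum is at most zero, so part 1 shows that $n(p^{(n)}-p^*)$ and $n^2R(p^{(n)})$ are bounded. Along any subsequence on which the former converges, its limit $\xi$ lies in $\mathcal D$. The lower limit of $n^2$ times the minimum is then at least $\frac12q(\xi)-Z\bar\xi$. Testing with $p^*+\xi'/n$ bounds the upper limit by $\frac12q(\xi')-Z\bar\xi'$, for every $\xi'\in\mathcal D$. Hence $\xi$ minimises this expression. It follows that $\bar\xi=\chi Z$ and that the minimum value is $-\chi Z^2/2$.

Under the last hypothesis of the lemma, each $j$ is either slack or has $u_1<p_j^*<u_0$. The Cauchy–Schwarz inequality then gives (7). The extremal vector has $\xi_j$ proportional to $j/|f''(p_j^*)|$, and it sums to zero by symmetry. ∎

### A.4 Proof of Theorem 3

We take $n$ large throughout.

*Step 1: upper bounds.* For $K<s\le n/2$, use $p^*+\varepsilon z(s)(e_1-e_0)$ in (2), with $\varepsilon$ small and fixed. Part 2 of Lemma 5 and (5) give
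$$\ell(s)+cz(s)^2\le\mathcal AH(s)\le\frac{\sigma^2}2[z(s-K)-z(s+K)].$$
Put $y_i=z(1+2Ki)$. As long as $y_{i+1}>0$, we have $y_i\ge y_{i+1}+cy_{i+1}^2$, and so
$$\frac1{y_{i+1}}-\frac1{y_i}\ge\frac c{1+cy_{i+1}}.$$
Since $z$ is bounded, this gives $z(s)\le M/s$. We next apply (5) on $[s/2,s]$ and use the monotonicity of $\ell$. Together with symmetry, this yields
$$|z(s)|\le\frac M{\min(s,n-s)},\qquad \ell(s)\le\frac M{\min(s,n+1-s)^2}.\tag{12}$$

*Step 2: the case $\tau=\infty$.* By (12), $H=\ell/\delta$ tends to zero, uniformly for $s/n$ in compact subsets of $(0,1)$. By convexity, so does $nz$. Part 3 of Lemma 5 applies with $h_j=H(s+j)-H(s)$ and $Z=0$. Lemma 4 then gives the uniform law.

From now on $\tau<\infty$, so that $\delta n^2\to\sigma^2\tau/2$.

*Step 3: repulsion from the ends.* We have $\ell(s)-\ell(s+1)=\delta z(s)$. Summing from the midpoint and using (12) gives
$$\ell(s)\le Mn^{-2}\log(en/s)\quad(s\le s_*),\qquad \sum_s\ell(s)\le M/n.\tag{13}$$

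Part 1 of Lemma 5 gives $|z\bar p|\le\frac12R(p)+Mz^2$ for $p\in\Delta$. So (4) implies
$$\tfrac12R(p^s)+p^s_{<0}\,\kappa(s)\le\ell(s)+Mz(s)^2.$$
Either $p^s_{<0}\ge\frac12p^*_{<0}$ or $R(p^s)\ge c$. As $\kappa$ is bounded, in both cases
$$\kappa(s)\le M_1\big(\ell(s)+z(s)^2\big)\tag{14}$$
for a constant $M_1$. At $s=1$ there are no negative steps, so $R(p^1)\ge c$. Since $\ell(1)\to0$, we get $z(1)\ge c$.

For $s\le n/2$, put $y(s)=z(s)+M_1\sum_{i\le s}\ell(i)>0$. By (14), $y(s-1)\le y(s)+M_1y(s)^2$. Therefore $1/y(s)\le1/y(s-1)+M_1$, and $y(s)\ge c/s$. With (13), this gives
$$nz(s)\ge cn/s-M\qquad(s\le n/2).\tag{15}$$

*Step 4: the limiting equation.* Define $Z_n(s/n)=nz(s)$ and $L_n(s/n)=n^2\ell(s)$, and interpolate linearly. By (12) and (14), these functions are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,1)$. Every subsequence thus has a further subsequence along which they converge locally uniformly, say to $Z$ and $L$. We have $L\ge0$, $Z(1-x)=-Z(x)$, and
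$$L'=-\tfrac12\sigma^2\tau Z.\tag{16}$$

If $s/n\to x\in(0,1)$, then $n[H(s+j)-H(s)]\to-jZ(x)$. Part 3 of Lemma 5, applied to (2), gives
$$p^s\to p^*,\qquad n\bar p^s\to\chi Z(x),\qquad n^2\mathcal AH(s)\to L(x)+\tfrac12\chi Z(x)^2.$$
Sum the last relation over $x_1n\le s\le x_2n$ and use the equality in (5). This gives
$$\tfrac12\sigma^2[Z(x_1)-Z(x_2)]=\int_{x_1}^{x_2}\big(L+\tfrac12\chi Z^2\big)\,dx.$$
So $Z$ is continuously differentiable, and $-\frac12\sigma^2Z'=L+\frac12\chi Z^2$.

Let $\psi$ be the positive multiple of $\exp\big(\chi\sigma^{-2}\int_{1/2}^xZ\big)$ with $\int\psi^2=1$. It is bounded because $Z\ge0$ on $(0,\frac12)$. By (15), it tends to zero at both ends. Lemma 4 shows that $\hat\mu\to\psi^2dx$ along the subsequence. Differentiation and (16) give
$$-\frac{\psi''}\psi=\frac{2\chi}{\sigma^4}L=E-\tau\log\psi\tag{17}$$
for a constant $E$. This is equation (8).

*Step 5: identification of the limit.* By (17), $\psi$ is concave and has a bounded second derivative. So $\psi\in H_0^1(0,1)$, the function $\log\psi$ is integrable, and $\mathcal E_\tau(\psi)=E$. For $\phi\in C_c^\infty(0,1)$, integration by parts gives
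$$\int\phi'^2=\int\psi^2\big((\phi/\psi)'\big)^2+\int(E-\tau\log\psi)\phi^2.$$
By approximation and Fatou's lemma, every admissible $\phi$ therefore satisfies
$$\mathcal E_\tau(\phi)\ge E+\int\psi^2\big((\phi/\psi)'\big)^2+\frac\tau2\int\phi^2\log\frac{\phi^2}{\psi^2}.$$
The last integral is a relative entropy, so it is nonnegative. The preceding one vanishes only for $\phi=\psi$. Hence $\psi$ is the unique minimiser $\psi_\tau$, and the whole sequence converges.

*Step 6: the regret.* By (3), $n^2\mathcal R=\int L_n\,d\hat\mu$. By (13), Lemma 3 and summation by parts, the locations within $xn$ of the ends contribute at most $Mx\log(e/x)$. We may therefore pass to the limit, and (17) gives
$$n^2\mathcal R\to\int L\psi^2=\frac{\sigma^4}{2\chi}\int\psi'^2.\qquad∎$$

### A.5 Proof of Theorem 4

*Upper bound.* Fix $\phi\in C_c^\infty(\Omega)$ with $\int\phi^2=1$, and let $\rho=\phi^2+n^{-3/2}$. We construct a patrol whose stationary distribution is nearly proportional to $\rho(s/n)$. Error terms may depend on $\phi$ and $\Omega$.

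For $j\in J$ and $s,s+j\in S_n$, place a flow $\frac12p_j^*[\rho(s/n)+\rho((s+j)/n)]$ from $s$ to $s+j$. This flow is symmetric, so inflow equals outflow everywhere.

Next, for each $s$ and $j\in J$, consider the loop that takes the step $j$ from $s$ and returns by a shortest path of unit steps. Add along this loop the signed flow
$$\beta_j(s)=\frac1{2n}\Big(\frac{\sigma^2\chi_j}\chi-p_j^*\Big)\,j\cdot\nabla\rho(s/n).$$
For large $n$, every loop of nonzero weight lies in $S_n$, and flow is still conserved.

The weights are odd in $j$ and satisfy $\sum_j\beta_j(s)j=0$. Hence $\sum_j\beta_j(s)\max(\pm j_i,0)=0$ for each coordinate $i$. The return steps therefore add only $O(n^{-2})$ to any edge. At each $s$ with $s+J\subset S_n$, the total flow along the step $j$ is
$$p_j^*\rho+\frac{\sigma^2\chi_j}{2\chi n}\,j\cdot\nabla\rho+O(n^{-2}),$$
with $\rho$ and $\nabla\rho$ evaluated at $s/n$. Since $|\nabla\rho|^2\le4\rho|\nabla\phi|^2$ and $\rho\ge n^{-3/2}$, the last two terms are uniformly $o(\rho)$. So all flows are nonnegative.

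Let $\nu(s)$ be the total outflow from $s$, and let $\tilde p^s$ be the outflow divided by $\nu(s)$. Then $\nu$ is invariant for the patrol $\tilde p$, and its total mass is $(1+o(1))n^d$. When $s+J\subset S_n$, we have $\nu(s)=\rho+O(n^{-2})$. Expanding $R$ to second order at $p^*$ gives, uniformly in such $s$,
$$\nu(s)R(\tilde p^s)=\frac{\sigma^4|\nabla\rho|^2}{8\chi n^2\rho}+o(n^{-2})\le\frac{\sigma^4|\nabla\phi|^2}{2\chi n^2}+o(n^{-2}).$$
The other $O(n^{d-1})$ locations have $\nu(s)\le n^{-3/2}$ and bounded regret. After normalisation they contribute $O(n^{-5/2})$.

By (2), the $\nu$-average of $\ell$ is at most the $\nu$-average of $R(\tilde p^s)$. In (1), viewed as a choice of a law for the destination, only the movement cost depends on $s$. So the oscillation of $V$ is at most $m(n\operatorname{diam}\Omega)$. The oscillation of $\ell$ is $1-\gamma_n$ times that of $V$, and is therefore $o(n^{-2})$. Using (3) and taking the infimum over $\phi$, we obtain
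$$\limsup n^2\mathcal R\le\frac{\sigma^4\Lambda}{2\chi}.\tag{18}$$

*Lower bound.* Fix $h\in C_c^\infty(\mathbb R^d)$ and put $h_j=h((s+j)/n)-h(s/n)=O(|j|/n)$. We use the decomposition (11), with $m(|j|)$ in place of $m(j)$.

For $j\notin J$, regularity gives $D_j(u)\ge c|j|u$. So $D_j(u)+uh_j\ge0$ for large $n$. For $j\in J$, the function $D_j$ is convex with $D_j'(0)=0$ and $D_j''(0)=1/\chi_j$. So $D_j(u)+uh_j\ge-\frac12\chi_jh_j^2-o(n^{-2})$. Uniformly over $s$ and all step laws $p$, it follows that
$$R(p)+\sum_jp_jh_j\ge n^{-2}\Big(\frac{\sigma^2}2\nabla^2h-\frac\chi2|\nabla h|^2\Big)(s/n)-o(n^{-2}).$$

Take $p=p^s$ and average under $\mu$. The second term on the left averages to zero. Pass to a subsequence along which $\hat\mu$ converges to a law $\mu_\infty$ on $\overline\Omega$, and replace $h$ by $\sigma^2h/\chi$. Along this subsequence,
$$\liminf n^2\mathcal R\ge\frac{\sigma^4}{2\chi}\,I(\mu_\infty),\qquad I(\mu_\infty)=\sup_{h\in C_c^\infty(\mathbb R^d)}\int\big(\nabla^2h-|\nabla h|^2\big)\,d\mu_\infty.$$

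We now use the formula of Donsker and Varadhan (1975) for the Laplacian. For a compactly supported probability measure $\mu_\infty$, it states that $I(\mu_\infty)=\int|\nabla\varphi|^2$ if $\mu_\infty=\varphi^2dx$ with $0\le\varphi\in H^1(\mathbb R^d)$, and that $I(\mu_\infty)=\infty$ otherwise.

By (18) we are in the first case, with $\int|\nabla\varphi|^2\le\Lambda$. The function $\varphi$ vanishes outside $\overline\Omega$ and the boundary is Lipschitz, so $\varphi\in H_0^1(\Omega)$. The first eigenvalue of a connected domain is simple. Hence $\varphi^2=\psi^2$ and $I(\mu_\infty)=\Lambda$. This holds for every convergent subsequence, which proves both assertions. ∎
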